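# A Short Proof of the Data-Driven Prophet Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A buyer must select $K$ of the $MT$ prices that arrive over $T$ periods, with $N$ earlier periods available as data. In the Data-Driven Prophet Model of Amjad, Farias, Li and Shah (2017), the price vectors and their arrival order are adversarial, but the split into past and future is uniformly random. Their main theorem bounds the expected fraction of the $K$ lowest future prices obtained by a fixed threshold policy. We give a short proof of this theorem, with its original constants and for all parameter values. One counting lemma and the variance of a sample sum replace the original Pólya urn analysis. The same argument sharpens the bound slightly. An independent appendix gives an elementary proof of the companion upper bound.

*Keywords:* prophet inequality, threshold policies, adversarial models, exchangeability, data-driven optimization

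## 1. Introduction

Consider a cloud user who needs $K$ machine-hours before a deadline and can rent $M$ interchangeable machine types at fluctuating prices. A natural strategy is to bid a suitable quantile of past prices. Amjad et al. (2017) showed that this strategy is order-optimal when the past is a random sample of an otherwise adversarial set of price vectors.

Their guarantee rests on one estimate: the number $Y$ of future prices below the bid is close to $K$. Two things make this delicate. The bid depends on the random split, and the $M$ prices of a period are sampled together. The original proof treats each machine type with a Pólya urn, represents its count as a beta mixture of binomials, bounds the variance of the mixing variables, and corrects for the gaps between order statistics of different types. We show that none of these steps is needed.

### 1.1. Our Contributions

**A Short Proof of the Guarantee:** We compare the policy with a cutoff that is fixed before the split, so that the counts below it are ordinary sample sums. To bound the disagreement between the two, we add one future vector to the history and note that each of the resulting $N+1$ vectors is equally likely to be the added one. The disagreement, summed over these $N+1$ possibilities, can be read off a single sorted list. This proves the main theorem of Amjad et al. (Theorem 1 below) without separating machine types or finding the law of $Y$.

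**A Short Proof of the Upper Bound:** Amjad et al. also limit what any online algorithm can achieve, both when $N/T\to0$ and when $K/M$ is large for a given level of data (Theorem 2 below). We prove each part by comparing two fixed instances, with no beta prior or normal approximation.

Section 2 sets up the model, and Section 3 states the policy and the results. Section 4 contains the whole proof of Theorem 1, and Section 5 concludes. Theorem 2 is proved in the Appendix.

### 1.2. Summary of Related Work

**Selection with Samples:** The model, the policy and both theorems are due to Amjad et al. (2017), as are the reduction to $|Y-K|$ that opens Section 4 and the idea behind Theorem 2(a). We know of no other proof of their guarantee. Azar et al. (2014) study $K$-choice prophet inequalities with samples from independent distributions. Kaplan et al. (2020) study the secretary problem with a random history and adversarial arrivals.

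**Methodology:** Treating a test point and $N$ data points symmetrically is the basic device of conformal prediction (Vovk et al. (2005)). Angelopoulos et al. (2022) use it for monotone losses. Lee et al. (2023, Proposition 1) use it for pooled quantiles of grouped data, which in our terms controls the mean of $Y$. We apply it to an absolute deviation.

Studying a sample quantile through the count below a population quantile is also classical (Woodruff (1952), Bahadur (1966)). Noonan (2026) takes this route to the asymptotic variance of coverage for independent clusters. Our Lemma 1 is a finite, deterministic comparison in the same spirit. The Appendix uses the two-point method of Le Cam (1973).

## 2. Problem Formulation

Fix integers $M,T\ge1$, $N\ge0$ and $1\le K\le MT$. The *Data-Driven Prophet Model* has three stages.

1. An adversary chooses $N+T$ vectors of $M$ prices each.
2. A uniformly random set $H$ of $N$ vectors is revealed as the history. The other $T$ vectors form the future $F$.
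3. The future vectors arrive one per period, in an order the adversary chooses. The algorithm irrevocably buys some prices from each, and must buy exactly $K$ in total.

As in Amjad et al., ties are broken by a random ordering independent of the split. In analyzing the policy we condition on the vectors and on this ordering, so prices are fixed and distinct.

## 3. The Fixed Threshold Policy

**The Threshold:** Let $x=K(N+1)/T$. Independently of the split, round $x$ to an adjacent integer $W$ so that $\mathsf E[W]=x$. If $x$ has fractional part $\theta$, then

$$\mathsf E|W-x|=2\theta(1-\theta)\le\tfrac12. \tag{1}$$

The threshold $\gamma$ is the $W$th lowest historical price,[^1] with $\gamma=-\infty$ if $W=0$ and $\gamma=+\infty$ if $W>MN$. In every case, a future price is below $\gamma$ exactly when fewer than $W$ historical prices are below it.

[^1]: The policy description in Amjad et al. says "largest", but ranks are counted from the bottom, as in their Lemma 1.

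**The Policy:** Suppose that $K_t$ purchases remain in period $t$, and that $Y_t$ current prices are below $\gamma$. The policy buys the lowest

$$\max\{\min\{K_t,Y_t\},\;K_t-(T-t)M\}$$

current prices. The second term enforces the deadline.

### 3.1. Performance of the Fixed Threshold Policy

The *performance ratio* $Z$ is the fraction of the $K$ lowest future prices that are bought.

**Theorem 1** (Amjad et al. (2017)). *In the model of Section 2, the fixed threshold policy satisfies*

$$\mathsf E[Z]\ \ge\ 1-\sqrt{\frac MK}-\sqrt{\frac{MT}{K(N+2)}}-\frac{(M-\frac12)T}{K(N+1)}.$$

In our proof, the first error term is the sampling error of $T$ vectors, and the second is that of $N+1$ vectors. The third collects the effect of leaving out one vector and of rounding $x$.

### 3.2. Upper Bound

Let $\mathrm{ONLINE}(K,M,N,T)$ be the best expected performance ratio that a possibly randomized online algorithm can guarantee.

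**Theorem 2** (Amjad et al. (2017), here with explicit constants).

*a. If $N_T/T\to0$, then for all $K$ and $M$ there is a $T$ with $\mathrm{ONLINE}(K,M,N_T,T)\le3/4$.*

*b. Fix $\alpha>0$. If $K/M$ is sufficiently large in terms of $\alpha$, then there are $T$ and $N\ge\alpha T$ with*

$$\mathrm{ONLINE}(K,M,N,T)\le1-\frac1{100}\cdot\frac{1+1/\sqrt\alpha}{\sqrt{K/M}}.$$

## 4. Proof of Theorem 1

Write $\mu=K/T$. We may assume that both square roots in the theorem are less than one, since otherwise the bound is trivial. Hence $T\ge2$ and $\mu>M/(N+2)$.

Let $Y$ be the number of future prices below $\gamma$. For every arrival order,

$$K(1-Z)\le|Y-K|. \tag{2}$$

Indeed, if the policy buys a price above $\gamma$, it buys everything in later periods. If it skips a price below $\gamma$, it buys nothing in later periods. It cannot do both in one period, so at most one of these events ever occurs. Thus either it buys all of the $Y$ lowest prices, giving $KZ\ge Y$, or it buys only among them, giving $KZ\ge K-(Y-K)$.

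**A Fixed Cutoff:** Sort all $M(N+T)$ prices in increasing order, and give them weights of the form

$$1,\dots,1,\,\eta,\,0,\dots,0\qquad(0\le\eta\le1) \tag{3}$$

with total $\mu(N+T)$. Let $c_i\in[0,M]$ be the weight in vector $i$, and write $c(A)=\sum_{i\in A}c_i$. The $c_i$ do not depend on the split. They have mean $\mu$, and since $c_i^2\le Mc_i$, their variance satisfies

$$\sigma^2\le\mu(M-\mu)\le M\mu\,\frac{N+1}{N+2}. \tag{4}$$

Two draws without replacement from the $c_i$ have covariance $-\sigma^2/(N+T-1)$. So for a uniformly random set $A$ of $n$ vectors,

$$\mathsf E|c(A)-n\mu|\le\sqrt{\operatorname{Var}c(A)}=\sigma\sqrt{n\,\frac{N+T-n}{N+T-1}}\le\sigma\sqrt n. \tag{5}$$

**Leaving One Out:** Let $S$ be a set of $N+1$ vectors. For $i\in S$, let $y_i(S)$ be the number of prices in vector $i$ that would be below the threshold if the history were $S\setminus\{i\}$.

**Lemma 1.** *For every such $S$ and every realization of $W$,*

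$$\sum_{i\in S}|y_i(S)-c_i|\le|c(S)-W|+M-1.$$

*Proof.* Sort the prices of $S$ in increasing order, and let $u_j$ be the weight of the $j$th. Set $e_j=1$ if fewer than $W$ prices from the *other* vectors of $S$ are below the $j$th price, and $e_j=0$ otherwise. Summing $e_j-u_j$ over the prices of vector $i$ gives $y_i(S)-c_i$. The left side of the lemma is therefore at most $\sum_j|e_j-u_j|$.

The $j$th price exceeds between $j-M$ and $j-1$ prices from other vectors. So $e_j=1$ for $j\le W$, and $e_j=0$ for $j\ge W+M$. Thus $(e_j)$ differs from $b_j=\mathbb 1(j\le W)$ in at most $M-1$ places.

Both $(b_j)$ and $(u_j)$ have the form (3), so one dominates the other termwise. Their sums are $W$ (as $W\le M(N+1)$) and $c(S)$. Hence $\sum_j|b_j-u_j|=|c(S)-W|$, and the triangle inequality finishes the proof. ∎

**Averaging:** Since $Y=\sum_{i\in F}y_i(H\cup\{i\})$,

$$|Y-K|\le|c(F)-K|+\sum_{i\in F}\big|y_i(H\cup\{i\})-c_i\big|. \tag{6}$$

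Choose $I$ uniformly from $F$, and put $S=H\cup\{I\}$. Then $S$ is a uniformly random set of $N+1$ vectors, and given $S$ and $W$, the index $I$ is uniform on $S$. The sum in (6) therefore has expectation

$$T\,\mathsf E|y_I(S)-c_I|=\frac T{N+1}\,\mathsf E\sum_{i\in S}|y_i(S)-c_i|\le\frac T{N+1}\Big(\mathsf E|c(S)-x|+M-\tfrac12\Big),$$

by Lemma 1 and (1). As $K=T\mu$ and $x=(N+1)\mu$, we can apply (5) to both $F$ and $S$. Together with (4), this gives

$$
\begin{aligned}
\mathsf E|Y-K|&\le\sigma\sqrt T+\frac{\sigma T}{\sqrt{N+1}}+\frac{(M-\frac12)T}{N+1}\\
&\le\sqrt{MK}+\sqrt{\frac{MKT}{N+2}}+\frac{(M-\frac12)T}{N+1}.
\end{aligned}\tag{7}
$$

Dividing by $K$ and using (2) proves Theorem 1. ∎

**Remark 1 (A sharper bound).** Keeping the fraction in (5) multiplies the first two terms of (7) by $\sqrt\rho$ and $\sqrt{1-\rho}$, where $\rho=N/(N+T-1)$. The Cauchy–Schwarz inequality then gives

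$$\mathsf E[Z]\ge1-\sqrt{\frac MK+\frac{MT}{K(N+2)}}-\frac{(M-\frac12)T}{K(N+1)}.$$

This bound is also trivial in the cases set aside at the start of the section.

**Remark 2 (The urn step).** The original proof derives a beta-binomial law for a deterministic rank. It then applies this law conditionally on the number $W^m$ of historical type-$m$ prices at or below $\gamma$. For $M>1$, that conditioning can change the law.

For example, take $N=K=1$, $T=2$ and the vectors $(1,2),(4,3),(6,5)$. The event $W^1=1$ forces the history to be $(1,2)$. No future price is then below $\gamma$, whereas the beta-binomial count would be uniform on $\{0,1,2\}$. The proof above makes no use of this step, and confirms the theorem as stated.

## 5. Conclusion

The guarantee for the fixed threshold policy follows from comparing it with a cutoff fixed in advance. Leaving out one vector reduces the comparison to a count along a sorted list, and the variance of a sample sum supplies the rest. It would be interesting to find a similar comparison for packing problems with several resources, where no single sorted list is available.

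## A. Proof of Theorem 2

In every instance below, each vector has all its entries equal to $0$, to $1$, or to $2$. The adversary reveals the history in sorted order. It then presents the future ones first, followed by the other vectors in increasing order.

Let $B$ be the number of prices equal to one that the algorithm buys, and let $L=K(1-Z)$. Then $B$ depends only on the history, the number of future ones, and the algorithm's random seed. The bounds on $L$ below hold however ties are broken.

**Part (a):** Choose $T\ge2K$ with $KN_T/T\le1/2$. Consider two instances in which $K$ designated vectors are all zeros or all twos, respectively, and the rest are ones. Use the same split and seed in both.

By a union bound, all designated vectors are in the future with probability at least $1/2$. On that event $B$ is the same in both instances, with $L\ge B$ in the first and $L\ge K-B$ in the second. So one instance has $\mathsf E[L]\ge K/4$.

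**Part (b):** Let $k=K/M$. For $T\ge1/\alpha$, put $N=\lceil\alpha T\rceil\le2\alpha T$, and set

$$q=\frac T{N+T},\qquad p=1-q\le\frac{2\alpha}{1+\alpha},\qquad a=\Big\lceil\frac k{2q}\Big\rceil,\qquad d=\Big\lfloor\tfrac14\sqrt{k(1+1/\alpha)}\Big\rfloor.$$

For $0\le j\le d$, instance $j$ has $a+j$ vectors of zeros and $2a$ vectors of ones, and the rest are twos. Since $a$ stays bounded as $T$ grows, we can fix $T$ so that each instance has at least $a$ vectors of twos.

For any fixed set of $m\ge1$ vectors, the number $X$ that lie in the future is hypergeometric, with

$$\mathsf E[X]=mq,\qquad\operatorname{Var}(X)=mpq\,\frac{N+T-m}{N+T-1}\le mpq. \tag{8}$$

We first show that instances $0$ and $d$ produce similar histories. Instances $j$ and $j+1$ differ in one vector $v$, so their histories have the same law conditional on $v\in F$.

In either instance, let $m\ge a$ be the number of vectors equal to $v$, and let $X$ count those in the future. The history determines $X$, and by symmetry $\mathsf P(v\in F\mid\text{history})=X/m$. Conditioning on $v\in F$ thus reweights the law of the history by $X/(mq)$. By (8), this moves the law in total variation by

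$$\frac{\mathsf E|X-mq|}{2mq}\le\frac12\sqrt{\frac p{mq}}\le\frac12\sqrt{\frac{2p}k}.$$

The history laws of instances $0$ and $d$ are therefore within distance $d\sqrt{2p/k}\le1/2$. Couple the two instances so that the histories agree with probability at least $1/2$, and use the same seed. When the histories agree, the futures contain equally many ones, so $B$ is the same. The numbers $R$ of future zero prices then differ by exactly $Md$.

Call a future *good* if it has at most $k$ vectors of zeros, and at least $k$ vectors that are zeros or ones. These two counts have means at most $k/2+1+d$ and at least $3k/2$, respectively. By (8) and Chebyshev's inequality, each future is good with probability at least $7/8$ once $k$ is large in terms of $\alpha$.

In a good future, the $K$ lowest prices are the $R$ zeros and $K-R$ of the ones. The algorithm obtains at most $\min\{R,K-B\}+\min\{B,K-R\}$ of them, so

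$$L\ge|B+R-K|.$$

With probability at least $1/4$, the histories agree and both futures are good. The two losses then sum to at least $Md$. Hence one instance has $\mathsf E[L]\ge Md/8$, and for large $k$,

$$1-\mathsf E[Z]\ge\frac d{8k}\ge\frac1{64}\sqrt{\frac{1+1/\alpha}k}\ge\frac{1+1/\sqrt\alpha}{100\sqrt k}.\qquad∎$$
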